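\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\phi}{\varphi}

\begin{document}

\begin{abstract}
We study the regression $Y=g(X)+U$ when $X$ is a continuous dose and the only instrument is a binary variable independent of $U$. Global identification from this restriction alone has been known for a topologically generic set of distributions, or under completeness conditions that are hard to verify. We give primitive conditions. Suppose that the instrument is monotone, and that the range of the confounder among the compliers at dose $x$ rises with $x$ and has one regular edge. Then $g$ is the only continuously differentiable function whose residual is centered and independent of the instrument. The first stage may contain any number of unobservables. The conclusion is false for Lipschitz functions. Under quantitative versions of these conditions we prove a global stability inequality, and show that matching residual distributions attains the minimax rate in the supremum norm. When the density of $(X,U)$ jumps at the edge, this is the rate of ordinary nonparametric regression. We also settle the bivariate normal design, apart from ties: bounded smooth functions are identified exactly when the instrument arm with the larger absolute correlation between $X$ and $U$ also has the larger absolute covariance.
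\end{abstract}

\title[Global identification with a binary instrument]{Global Identification and Optimal Estimation with an Independent, Monotone Binary Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the equation
\begin{equation}\label{E:model}
Y=g(X)+U,
\end{equation}
in which the outcome $Y$ and the treatment $X$ are observed, and $X$ may depend on the unobserved error $U$. We take $X$ to be a dose ranging over an interval. The only instrument is a binary variable $W$, such as a randomized offer. The usual restriction $\E[U|W]=0$ then gives two equations, which cannot determine a function. A randomized instrument is, however, independent of $U$, and independence gives one equation for each quantile of $U$. We ask when these equations determine $g$.

Dunker, Florens, Hohage, Johannes and Mammen \cite{D2014} raised this question, and showed in two examples that the derivative of the equations at $g$ is injective. Centorrino, F\`eve and Florens \cite{CFF} extended that analysis. They also state a condition for global identification, but note that it is very hard to verify and has no direct interpretation. Loh \cite{Loh}, whose paper is our starting point, recast the problem in terms of the kernel of a linear operator. He proved that $g$ is globally identified among Lipschitz functions for a residual set of densities. This shows that identification is possible, but does not say whether it holds in a given model of treatment choice. The estimation theory in \cite{D2014,D2021,CFF,SHPP} rests on high-level identification or source conditions.

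Other work reaches identification with a binary instrument by adding a restriction to the model. Torgovitsky \cite{T2015} and D'Haultf\oe uille and F\'evrier \cite{DF2015} require a first stage that is monotone in a single unobservable, and Gunsilius \cite{Gun} treats a multivariate analogue. Chernozhukov, Fern\'andez-Val, Han and W\"uthrich \cite{CFHW} require a local dependence parameter to be constant. In each case the added restriction is also used to reject competing structural functions. We reject competitors by independence alone.

Section \ref{S:model} writes the independence restriction in terms of the compliers at each dose. Section \ref{S:ident} contains our main result, Theorem \ref{T:main}. It says that $g$ is globally identified among continuously differentiable functions if the compliers at higher doses have a higher range of the confounder, and one edge of that range is regular. No completeness condition is assumed. The theorem covers monotone first stages with corner solutions and any number of bounded unobservables, as well as the Tobit first stage with normal errors. To our knowledge, it is the first global identification theorem for a nonparametric $g$ that uses only independence from a binary instrument and whose hypotheses can be read from a model of treatment choice. We show that it fails for Lipschitz functions, and give a version for unbounded unobservables.

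Section \ref{S:est} makes the argument quantitative and finds the minimax rate of estimation (Theorem \ref{T:rate}). For $g$ of smoothness $\beta$, the rate in the leading case is $(\log n/n)^{\beta/(2\beta+1)}$. This is Stone's rate \cite{Stone} for regression without endogeneity.

Section \ref{S:gauss} turns to the normal design, which contains the first example of \cite{D2014}. Theorem \ref{T:gauss} proves that this example is globally identified among smooth functions. It also shows that an open set of normal designs is not even locally identified. The section closes with a comparison to earlier results. Proofs are collected in the Appendix, Section \ref{S:proofs}.

\section{Model}\label{S:model}

Until Section \ref{S:gauss}, $X$ takes values in $[0,1]$ and may have atoms. The instrument takes the values $0$ and $1$, each with positive probability, and we call the two subpopulations \emph{arms}. If $W$ takes more values, our results apply to any two of them.

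\begin{asm}\label{A:model}
Equation \eqref{E:model} holds with $\E U=0$ and $U=V+\ve$. The variable $V$ has a density $f$, $V\indep W$, and $\ve\indep(V,X,W)$.
\end{asm}

We call $V$ the confounder and $\ve$ the noise. The noise has an arbitrary distribution and may be zero, so the decomposition is not itself a restriction. It allows the support conditions below to be placed on $V$ instead of $U$. A function $h$ belongs to the identified set if
\begin{equation}\label{E:idset}
Y-h(X)\indep W\qquad\text{and}\qquad \E[Y-h(X)]=0.
\end{equation}
With $\delta=g-h$, the first condition reads $U+\delta(X)\indep W$. We call such a $\delta$ \emph{undetectable}. Identification means that every undetectable $\delta$ is constant.

For $x\in(0,1)$ define
\[
H(x,v)=f(v)\big[\P(X>x\mid V=v,W=1)-\P(X>x\mid V=v,W=0)\big].
\]
Suppose that $X=X_W$ for potential doses with $(V,X_0,X_1)\indep W$, and that $X_0\le X_1$ as in Imbens and Angrist \cite{IA}. Then $H(x,v)=f(v)\P(X_0\le x<X_1\mid V=v)$. So $H(x,\cdot)$ is the unnormalized density of the confounder among the \emph{compliers at $x$}, those whom the instrument moves past the dose $x$.

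The next lemma is a distributional form of the weighting formula of Angrist, Graddy and Imbens \cite{AGI}. It can also be viewed as the equation behind \cite[Theorem 6.3]{Loh}, integrated by parts in $x$.

\begin{lemma}\label{L:D}
Let Assumption \ref{A:model} hold and let $\delta$ be Lipschitz. For almost every $t$, the difference $\P(V+\delta(X)>t\mid W=1)-\P(V+\delta(X)>t\mid W=0)$ equals
\begin{equation}\label{E:D}
D_\delta(t)\equiv\int_0^1\delta'(x)\,H\big(x,t-\delta(x)\big)\dd x.
\end{equation}
If $D_\delta=0$ a.e., then $\delta$ is undetectable. The converse holds if $H$ has bounded support, or if the characteristic function of $\ve$ is nonzero on a dense set.
\end{lemma}

\section{Identification}\label{S:ident}

\subsection{Conditions for Global Identification}

Our first condition says that selection into the dose has a direction.

\begin{asm}\label{A:band}
There are $b,\bar b\in C^1[0,1]$ with strictly positive derivatives, and $r_0>0$, with the following properties for almost every $x$. The smallest closed interval outside which $H(x,\cdot)$ vanishes a.e.\ is $[b(x),\bar b(x)]$, and $H(x,\cdot)\ge0$ on $(\bar b(x)-r_0,\infty)$.
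\end{asm}

For a monotone instrument the sign condition is automatic, and $b(x)$ and $\bar b(x)$ are the lowest and highest values of the confounder among the compliers at $x$. The second condition says that the lower edge has a similar shape at all doses.

\begin{asm}\label{A:edge}
For some $r_0>0$ and almost every $(x,r)\in(0,1)\times(0,r_0)$,
\[
H(x,b(x)+r)=\int_{[0,r)}G(x,r-r')\,\kappa(\mathrm{d}r').
\]
Here $\kappa$ is a finite measure on $[0,r_0]$ whose support contains $0$. The function $G\ge0$ is bounded and measurable, and satisfies:
\begin{enumerate}
\item[(i)] for some $\lambda\ge0$ and every $x$, $e^{-\lambda r}G(x,r)$ is nonincreasing in $r\in(0,r_0)$;
\item[(ii)] for each $x_0\in(0,1)$, $G$ is bounded away from zero near $(x_0,0)$.
\end{enumerate}
\end{asm}

The main case is an edge at which $H$ vanishes like a power.

\begin{lemma}\label{L:power}
Suppose that $H(x,b(x)+r)=r^\alpha K(x,r)$ for $0<r<r_1$, where $\alpha\ge0$. Suppose also that $\partial_r^jK$ is continuous on $[0,1]\times[0,r_1]$ for $0\le j\le\lceil\alpha\rceil+1$, and that $K(\cdot,0)>0$. Then Assumption \ref{A:edge} holds.
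\end{lemma}

\begin{theorem}\label{T:main}
Let Assumptions \ref{A:model}--\ref{A:edge} hold and let $g\in C^1[0,1]$. Then $g$ is the only function in $C^1[0,1]$ that satisfies \eqref{E:idset}.
\end{theorem}

The analyst need not know $b$, $\bar b$, $\kappa$ or the law of $\ve$. A competing function need not be close to $g$, and its residual need not satisfy the assumptions. Nothing is asked of $H$ away from its two edges, so defiers are allowed there. By reflecting $X$ or $U$ and relabeling the arms, the two slopes may both be negative, and the roles of the two edges may be exchanged.

The proof looks at the lowest value of $b+\delta$ over the doses from the point where $\delta$ starts to vary. If this value were attained at a critical point, then $\delta'=-b'<0$ there, and nothing in \eqref{E:D} would be large enough to cancel the contribution of that point. The upper edge rules out a minimum at $x=1$. The minimum is therefore attained only where $\delta$ starts to vary. Near that point $D_\delta=0$ is a Volterra equation, whose only solution is $\delta'=0$. Solving a Volterra equation from an edge is classical. The new step is to show that an arbitrary $C^1$ solution of the nonlinear equation must be of this form.

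\subsection{Examples}

\begin{example}[Corner solutions and many unobservables]\label{X:corner}
Let
\[
X=\min\big\{1,\max\{0,T_W(V,\eta)\}\big\},
\]
where $(V,\eta)\indep W$ has a smooth positive density on $\R\times[0,1]^k$, $k\ge0$. Let $T_0<T_1$ be smooth with positive partial derivatives, and let each $T_w(\cdot,\eta)$ map $\R$ onto $\R$. Then Assumptions \ref{A:band} and \ref{A:edge} hold, with $\alpha=k$ in Lemma \ref{L:power}. We verify this in the Appendix.

For $k\ge1$, people may respond to the instrument by different amounts and change ranks, which is outside the models of \cite{T2015,DF2015}. The case $k=0$ includes a Tobit first stage whose error is jointly normal and correlated with $U$.
\end{example}

\begin{example}[No atoms]\label{X:tri}
Let $V$ have a positive Lipschitz density on $[0,1]$. Let $X=T_W(V)$, where $T_0$ and $T_1$ are increasing $C^1$ diffeomorphisms of $[0,1]$ with $T_0<T_1$ on $(0,1)$. Then $H(x,v)=f(v)\one\{T_1^{-1}(x)<v\le T_0^{-1}(x)\}$, and both assumptions hold with $\kappa$ the unit mass at zero. For a monotone instrument and additive noise, this makes Example 2 of \cite{D2014} global.
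\end{example}

\subsection{More on the Assumptions}

Neither the continuity of the derivative nor the slope of the edges can be dropped.

\begin{proposition}\label{P:sharp}
\begin{enumerate}
\item[(i)] There is a distribution satisfying Assumptions \ref{A:model}--\ref{A:edge} for which nonconstant Lipschitz functions of arbitrarily small supremum norm are undetectable.
\item[(ii)] There is a distribution satisfying these assumptions, except that $b$ and $\bar b$ are constant, for which every smooth $\delta$ with $\delta(0)=\delta(1)$ is undetectable.
\end{enumerate}
\end{proposition}

Sharp edges are needed only to exclude functions that oscillate infinitely often. Call a function \emph{piecewise analytic} if $[0,1]$ is a finite union of closed intervals on each of which it is real analytic. Splines with unknown knots and degrees are examples. Call a positive nondecreasing function $k$ on $(-\infty,r_0]$ a \emph{thin tail} if $k(r-t)/k(r)\to0$ as $r\to-\infty$, for each $t>0$.

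\begin{proposition}\label{P:soft}
Let Assumption \ref{A:model} hold, and let the characteristic function of $\ve$ be nonzero on a dense set. Suppose that there are $b,\bar b\in C^1[0,1]$ with positive derivatives, and thin tails $k$ and $\bar k$, such that
\[
H(x,b(x)+r)/k(r)\qquad\text{and}\qquad H(x,\bar b(x)-r)/\bar k(r)
\]
lie between two positive constants for $x\in(0,1)$ and $r\le r_0$. Then every undetectable, piecewise analytic $\delta\in C^1[0,1]$ is constant.
\end{proposition}

For instance, let $X$ be $V+\eta+\pi W$ censored at $0$ and $1$, with $\pi>0$ and $\eta$ normal and independent of $(V,W)$. Let $\log f$ be Lipschitz, as for the logistic and Student distributions. The hypotheses on $H$ then hold with $b(x)=\bar b(x)=x$ and $k(r)=\bar k(-r)=f(r)\P(-r-\pi<\eta\le-r)$.

\section{Estimation}\label{S:est}

We now take $\ve=0$, so that $V=U$, and make the assumptions quantitative. Fix an integer $\alpha\ge1$ and real numbers $\beta\ge2$ and $L\ge2$. Let $\G$ be the H\"older ball of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last being H\"older of order $\beta-\lceil\beta\rceil+1$ with constant $L$.

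\begin{asm}\label{A:quant}
The function $\partial_u^{\alpha-1}H(x,\cdot)$ is absolutely continuous, and for some $2\le J\le L$,
\[
\partial_u^\alpha H(x,u)=\sum_{j=1}^JG_j(x,u)\one\{u>b_j(x)\}.
\]
Moreover:
\begin{enumerate}
\item[(i)] each $G_j$ is bounded by $L$ and $L$-Lipschitz, and $G_1(x,b_1(x))\ge1/L$;
\item[(ii)] $|b_j|\le L$, $1/L\le b_j'\le L$, $b_j'$ is $L$-Lipschitz, and $b_1+1/L\le b_j\le b_J$ for $j\ge2$;
\item[(iii)] $H(x,\cdot)$ vanishes outside $[b_1(x),b_J(x)]$, and $H(x,b_J(x)-r)\ge r^\alpha/L$ for $0<r<1/L$.
\end{enumerate}
\end{asm}

Let $\mathcal P$ be the set of distributions that satisfy Assumption \ref{A:model} with $\ve=0$ and Assumption \ref{A:quant}, and for which $g\in\G$, $\E U^2\le L$, each arm has probability at least $1/L$, and $U$ has a conditional density given $(X,W)$ bounded by $L$.

The case $\alpha=1$ describes piecewise smooth densities of $(X,U)$ that jump at the edge. It includes Example \ref{X:corner} with $k=1$ if $V$ has a bounded density and finite variance. The curves $b_j$ are then the four solutions $v$ of $T_w(v,\eta)=x$ with $w,\eta\in\{0,1\}$.

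The next result says that every wrong function in $\G$ produces a definite imbalance between the arms on some interval of residuals.

\begin{proposition}\label{P:stab}
There are $c_0,c_1>0$, depending only on $(\alpha,\beta,L)$, with the following property. Let $H$ satisfy Assumption \ref{A:quant} and let $\delta\in\G-\G$. Put $\rho=\norm{\delta-\delta(0)}$ and $\ell=c_0\rho^{1/\beta}$. Then $\ell\le1$ and
\[
\max_t|D_\delta(t+\ell)-D_\delta(t)|\ge c_1\rho\,\ell^\alpha.
\]
\end{proposition}

Given an i.i.d.\ sample of size $n$ with empirical measure $\P_n$, define
\[
Q_n(h)=\sup_I|I|^{-1/2}\big|\P_n(Y-h(X)\in I\mid W=1)-\P_n(Y-h(X)\in I\mid W=0)\big|,
\]
where $I$ ranges over intervals $(t,t+\ell]$ with $\ell\ge n^{-1/2}$. Let $\tilde g$ minimize $Q_n$ over $\G$ to within $1/n$, and put
\[
\hat g=\tilde g+\frac1n\sum_{i=1}^n\big(Y_i-\tilde g(X_i)\big).
\]
This estimator has no bandwidth, and it does not use $\alpha$ or the curves $b_j$. Probabilities involving it are outer probabilities where necessary.

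\begin{theorem}\label{T:rate}
Let $r_n=(\log n/n)^{\beta/(2\beta+2\alpha-1)}$.
\begin{enumerate}
\item[(i)] For some $C<\infty$, $\ \sup_{\P\in\mathcal P}\P(\norm{\hat g-g}>Cr_n)\to0$.
\item[(ii)] If $L$ is sufficiently large, then for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\check g}\ \sup_{\P\in\mathcal P}\P(\norm{\check g-g}\ge cr_n)>0,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

For $\alpha=1$, $r_n$ is the optimal rate for exogenous regression with regular errors \cite{Stone}. Each further order of vanishing at the edge adds one degree of ill-posedness. The theorem does not give rates when $\ve\neq0$, and we do not address the computation of $\tilde g$, which is a nonconvex problem.

\section{Identification when $X$ and $U$ are Jointly Normal}\label{S:gauss}

In this section $X$ ranges over $\R$ and $U\indep W$. Given $W=w$, the pair $(X,U)$ is nondegenerate bivariate normal with correlation $\rho_w$ and covariance $s_w$. The mean and variance of $X$ may differ between the arms. We leave aside the ties $|\rho_0|=|\rho_1|$ and $|s_0|=|s_1|$.

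\begin{theorem}\label{T:gauss}
Label the arms so that $|\rho_0|>|\rho_1|$, and let $\theta>0$.
\begin{enumerate}
\item[(i)] If $|s_0|>|s_1|$, every undetectable $\delta\in C^1(\R)$ with $\delta(x)=o(|x|)$ as $|x|\to\infty$ is constant.
\item[(ii)] If $|s_0|<|s_1|$, there is a continuum of undetectable real analytic functions with $\norm\delta\le\theta$, no two of which differ by a constant.
\item[(iii)] Suppose that $X$ has the same distribution in both arms. Then every undetectable $\delta\in C^1(\R)$ with $\E\delta(X)^2<\infty$ is constant. However, some nonconstant, locally Lipschitz $\delta$ with $\norm\delta\le\theta$ is undetectable.
\end{enumerate}
\end{theorem}

\subsection{Discussion, Comparison with Generic and Local Identification}

The design in part (iii) is Example 1 of \cite{D2014}, where the derivative of the independence equations is shown to be injective. We find that $g$ is globally identified among square integrable $C^1$ functions. Yet $g$ is not isolated, in the supremum norm, among locally Lipschitz solutions. Chen, Chernozhukov, Lee and Newey \cite{CCLN} stress that an injective derivative need not give local identification in infinite dimensions. Part (iii) shows that this gap occurs in the standard example of the present model.

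Loh's conditions \cite[\S6]{Loh} give identification among continuous or Lipschitz functions. By Proposition \ref{P:sharp}(i), our designs need not have that property, so Theorem \ref{T:main} cannot be obtained by verifying his conditions. The two results are complementary. His allows a vector $X$ and holds on a residual set. Ours requires a scalar $X$, applies to specified models, and survives any change of $H$ away from its edges. Part (ii) shows why conditions for specified models matter: identification can fail on an open subset of a familiar parametric family.

Finally, our proofs never use the causal meaning of $g$. Suppose that some $h\in C^1[0,1]$ satisfies \eqref{E:idset}, and that the law of $(Y-h(X),X,W)$ satisfies Assumptions \ref{A:model}--\ref{A:edge}. Then $h$ is the only $C^1$ solution. Our conditions are in this sense properties of the observable distribution.

\section{Appendix: Proofs}\label{S:proofs}

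The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proof of Theorem \ref{T:main}}

\begin{proof}[Proof of Lemma \ref{L:D}]
Let $\psi$ be smooth, with $\psi'$ compactly supported. Then
\[
\psi(V+\delta(X))=\psi(V+\delta(0))+\int_0^1\one\{X>x\}\,\delta'(x)\,\psi'(V+\delta(x))\dd x.
\]
Take expectations in each arm and subtract. The first term cancels because $V\indep W$. By Fubini's theorem, the difference of tail probabilities and $D_\delta$ have the same integral against $\psi'$. Since $\psi'$ is an arbitrary test function, they agree a.e.

The corresponding difference for $U+\delta(X)$ is the convolution of $D_\delta\in L^1$ with the law of $\ve$. It vanishes if $D_\delta$ does. Conversely, if it vanishes, the Fourier transform of $D_\delta$ is zero wherever the characteristic function of $\ve$ is not, and in particular near the origin. That transform is continuous, and it is entire if $H$ has bounded support. Under either hypothesis it is identically zero.
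\end{proof}

Theorem \ref{T:main} follows from Lemma \ref{L:D}, the normalization $\E U=0$ and the next lemma. We use Titchmarsh's convolution theorem \cite[Theorem 4.3.3]{Hor}: for nonzero, compactly supported signed measures on $\R$, the minimum of the support of the convolution is the sum of the minima of the two supports.

\begin{lemma}\label{L:core}
Let $H$ be any integrable function satisfying Assumptions \ref{A:band} and \ref{A:edge}. If $\delta\in C^1[0,1]$ and $D_\delta=0$ a.e., then $\delta$ is constant.
\end{lemma}

\begin{proof}
Suppose that $\delta$ is not constant. We may use the same $r_0$ in both assumptions.

\emph{Step 1: $\delta'(1)\ge0$.} Let $\bar\phi=\bar b+\delta$ and $M=\max\bar\phi$. At a maximizer $x<1$ we have $\delta'(x)\le-\bar b'(x)<0$. If also $\delta'(1)<0$, then $\delta'<0$ at every maximizer, and so on $\{\bar\phi>M-t\}$ for some $t\in(0,r_0)$. Now
\[
0=\int_{M-t}^\infty D_\delta=\int_0^1\delta'(x)\int_{\bar b(x)-(\bar\phi(x)-M+t)}^\infty H(x,v)\dd v\dd x.
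\]
By Assumption \ref{A:band}, the inner integral is positive a.e.\ on $\{\bar\phi>M-t\}$ and zero a.e.\ elsewhere. The right side is therefore negative, a contradiction.

\emph{Step 2: removing $\kappa$.} Put
\[
a=\inf\{x:\delta'(x)\ne0\}<1,\qquad\phi=b+\delta,\qquad m=\min_{[a,1]}\phi.
\]
Extend $G$ by zero to $r\le0$. For $t<r_0$ define
\[
B(t)=\int_a^1\delta'(x)\,G\big(x,m+t-\phi(x)\big)\dd x,
\]
which vanishes for $t\le0$. By Assumption \ref{A:edge} and Fubini's theorem, $(\kappa*B)(t)=D_\delta(m+t)=0$ for almost every $t<r_0$. Since the support of $\kappa$ contains $0$, Titchmarsh's theorem gives $B=0$ a.e.\ on $(0,r_0)$.

\emph{Step 3: $a$ is the only minimizer of $\phi$ on $[a,1]$, and $\phi'(a)>0$.} Let $E_t=\{x\in[a,1]:\phi(x)<m+t\}$. Integrating $B$ over $(0,t)$ gives
\begin{equation}\label{E:int}
\int_{E_t}\delta'(x)\Lambda_t(x)\dd x=0,\qquad\text{where }\Lambda_t(x)=\int_0^{m+t-\phi(x)}G(x,r)\dd r.
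\end{equation}
On $E_t\cap(0,1)$ we have $0<\Lambda_t\le Ct$.

Let $Z$ be the set of minimizers, and let $Z_0\subset Z$ consist of those at which $\phi'=0$. Step 1 gives $\phi'(1)>0$, so $1\notin Z$. Hence either $Z=Z_0$, or $Z=Z_0\cup\{a\}$ and $\phi'(a)>0$.

Suppose that $Z_0$ is nonempty. On $Z_0$ we have $\delta'=-b'$, so $\delta'\le-c$ on a neighborhood $N$ of $Z_0$. If $Z=Z_0$, then $E_t\subset N$ for small $t$, which contradicts \eqref{E:int}.

Otherwise $E_t\setminus N\subset[a,a+Ct]$ for small $t$, and this set contributes at most $Ct^2$ to \eqref{E:int}. Choose $x_0\in Z_0$, which lies in $(a,1)$. Because $\phi'(x_0)=0$, we have $\phi<m+t/2$ on an interval around $x_0$ of length $\ell_t$, where $\ell_t\to0$ and $\ell_t/t\to\infty$. On that interval $\Lambda_t\ge ct$, by Assumption \ref{A:edge}(ii). The left side of \eqref{E:int} is then at most $Ct^2-ct\ell_t<0$, again a contradiction. Thus $Z_0$ is empty, which proves the claim.

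\emph{Step 4: the Volterra equation.} By Step 3, for small $t_0$ the set $E_{t_0}$ is an interval $[a,a')$ on which $\phi'\ge c$. Change variables to $y=\phi(x)-m\in(0,t_0)$, and put
\[
p(y)=e^{-\lambda y}G(x,0+)\frac{\delta'(x)}{\phi'(x)},\qquad S(y,r)=\frac{e^{-\lambda r}G(x,r+)}{G(x,0+)}.
\]
The function $p$ is bounded. Multiplying $B(t)=0$ by $e^{-\lambda t}$ gives
\begin{equation}\label{E:volt}
\int_0^tp(y)S(y,t-y)\dd y=0\qquad\text{for almost every }t\in(0,t_0).
\end{equation}
By Assumption \ref{A:edge}(i), $S(y,r)=\P(R_y>r)$ for $r<r_0$ and a random variable $R_y\in(0,\infty]$. Let $\Pi(y,\cdot)$ be the law of $y+R_y$, and let $\mu$ be the signed measure with density $p$. Equation \eqref{E:volt} says that $\mu(0,t]=(\mu\Pi)(0,t]$ for almost every $t<t_0$. Hence $\mu=\mu\Pi$ on $(0,t_0)$, and so $|\mu|\le|\mu|\Pi$ there. It follows that
\[
\int_0^t|p(y)|S(y,t-y)\dd y=|\mu|(0,t]-(|\mu|\Pi)(0,t]\le0.
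\]
Integrating over $t\in(0,t_0)$ and using $S(y,0+)=1$, we obtain $p=0$ a.e. So $\delta'=0$ on $[a,a')$, contrary to the definition of $a$.
\end{proof}

\subsection{Additional Proofs for Section \ref{S:ident}}

\begin{proof}[Proof of Lemma \ref{L:power}]
This is Abel's inversion. Let $I^\gamma$ denote convolution in $r$ with $r_+^{\gamma-1}/\Gamma(\gamma)$, let $I^0$ be the identity, and put $m=\lceil\alpha\rceil$. Then $I^{m-\alpha}(r^\alpha K)=r^mK_1$, where $K_1=K$ if $\alpha=m$, and otherwise
\[
K_1(x,r)=\frac1{\Gamma(m-\alpha)}\int_0^1(1-s)^{m-\alpha-1}s^\alpha K(x,sr)\dd s.
\]
Put $G=\partial_r^m(r^mK_1)$. Then $I^mG=I^{m-\alpha}(r^\alpha K)$. Since $I^{m-\alpha}$ is injective, $I^\alpha G=r^\alpha K$, and we take $\kappa$ to be the kernel of $I^\alpha$. Both $G$ and $\partial_rG$ are continuous, and $G(x,0)=m!K_1(x,0)>0$. So $G\ge c$ and $\partial_rG\le\lambda G$ for small $r$ and large $\lambda$.
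\end{proof}

\begin{proof}[Verification of Example \ref{X:corner}]
Let $p$ be the density of $(V,\eta)$, and let $\tau_w(x,\eta)$ solve $T_w(\tau_w,\eta)=x$. Then $\tau_1<\tau_0$, $\partial_x\tau_w>0$, and $\tau_w$ has negative partial derivatives in $\eta$. Also
\[
H(x,v)=\int p(v,\eta)\one\{\tau_1(x,\eta)<v\le\tau_0(x,\eta)\}\dd\eta.
\]
Assumption \ref{A:band} therefore holds with $b=\tau_1(\cdot,\iota)$ and $\bar b=\tau_0(\cdot,0)$, where $\iota=(1,\dots,1)$.

For $v=b(x)+r$ with $r$ small, the constraint $v\le\tau_0$ is slack. This settles $k=0$. For $k\ge1$, write $\eta=\iota-s\omega$ with $\omega$ in the unit simplex. By the implicit function theorem, the remaining constraint is $s<r\sigma(x,r,\omega)$ for a smooth positive $\sigma$. The volume element is proportional to $s^{k-1}\dd s\dd\omega$. Substituting $s=rs'$ gives $H=r^kK$ with $K$ smooth and positive.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sharp}]
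(i) Let $V$ be uniform on $[-2,2]$, and let $X$ be $V+W$ censored at $0$ and $1$. Then $H(x,v)=k(v-x)$ with $k=\frac14\one_{(-1,0]}$, and the assumptions hold. For small $\theta$, let $S$ be the identity on $[3\theta,1]$, and let it interpolate linearly the values $0,3\theta,0,3\theta$ at the points $0,\theta,2\theta,3\theta$. This map preserves Lebesgue measure on $[0,1]$. For $\delta(x)=S(x)-x$,
\[
D_\delta(t)=\int_0^1S'(x)k(t-S(x))\dd x-\int_0^1k(t-S(x))\dd x=0,
\]
because both integrals equal $\int_0^1k(t-y)\dd y$.

(ii) Let $V$ be uniform on $[-1,1]$ and independent of $(X,W)$. Let $X$ equal $W$ with probability $1/2$, and otherwise be uniform on $[0,1]$. Then $H(x,v)=f(v)/2$, and $D_\delta(t)=\frac12\int_{\delta(0)}^{\delta(1)}f(t-y)\dd y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:soft}]
For compactly supported finite measures on $[0,\infty)$, say that $\nu$ \emph{dominates} $\nu'$ if $\nu[0,y]>0$ for all $y>0$ and $\nu'[0,y]=o(\nu[0,y])$ as $y\to0$. In that case, for every thin tail $k$,
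\begin{equation}\label{E:dom}
\int k(r-y)\,\nu'(\mathrm dy)=o\Big(\int k(r-y)\,\nu(\mathrm dy)\Big)\qquad\text{as }r\to-\infty.
\end{equation}
To see this, fix $\gamma>0$ and choose $y_0$ with $\nu'[0,y]\le\gamma\nu[0,y]$ for $y\le y_0$. Since $k$ is monotone, the part of the left integral over $[0,y_0]$ is at most $\gamma$ times the right integral. The rest is $O(k(r-y_0))$, whereas the right integral is at least $\nu[0,y_0/2]\,k(r-y_0/2)$.

Now let $\delta$ be undetectable and nonconstant. Then $D_\delta=0$ a.e., by Lemma \ref{L:D}. We use the notation of the proof of Lemma \ref{L:core}. If $\delta'(1)<0$, then $\delta'<0$ near every maximizer of $\bar\phi$. The image of $(\delta')^-\dd x$ under $M-\bar\phi$ then dominates that of $(\delta')^+\dd x$. By \eqref{E:dom}, $D_\delta(t)<0$ for all large $t$, which is impossible. Hence $\delta'(1)\ge0$.

Let $\nu_\pm$ be the images of $(\delta')^\pm\dd x$ on $[a,1]$ under $\phi-m$. If $Z_0$ is nonempty, the argument of Step 3 gives $\nu_+[0,y]=O(y)$ and $\nu_-[0,y]/y\to\infty$. If $Z_0$ is empty, then $Z=\{a\}$, and by analyticity $\delta'$ has one strict sign on some interval $(a,a')$. In both cases one of $\nu_\pm$ dominates the other. By \eqref{E:dom}, $D_\delta(t)\ne0$ for all sufficiently negative $t$, a contradiction.
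\end{proof}

\subsection{Proofs for Estimation}

\begin{proof}[Proof of Proposition \ref{P:stab}]
Adding a constant to $\delta$ translates $D_\delta$, so assume that $\delta(0)=0$. Then $\rho\le2L$, and $D_\delta$ is continuous and vanishes outside $[-3L,3L]$. The standard interpolation inequality for H\"older norms gives $\norm{\delta'}\le C\rho^{1-1/\beta}$. Choose $\rho_0>0$ so that $\norm{\delta'}\le1/(2L)$ whenever $\rho\le\rho_0$.

Suppose first that $0<\rho\le\rho_0$. The slope of each $\phi_j=b_j+\delta$ lies in $[1/(2L),2L]$. Let $x_j(t)$ be the length of the interval $\{x\in[0,1]:\phi_j(x)<t\}$, which is a $2L$-Lipschitz function of $t$. By Fubini's theorem,
\[
A(t)\equiv D_\delta^{(\alpha)}(t)=\sum_{j=1}^J\int_0^{x_j(t)}\delta'(z)\,G_j(z,t-\delta(z))\dd z.
\]
In particular, $A$ is Lipschitz with constant $C\norm{\delta'}$.

Take $t=\phi_1(x)$. Then $x_1(t)=x$, and $x_j(t)\le(x-d)^+$ for $j\ge2$, where $d=1/(2L^2)$. Integrate each term by parts. The boundary term for $j=1$ is $\delta(x)G_1(x,b_1(x))$, so
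\[
|\delta(x)|\le L\norm A+C\max_{z\le(x-d)^+}|\delta(z)|+C\int_0^x|\delta(z)|\dd z.
\]
With $N=\max_xe^{-\gamma x}|\delta(x)|$, this gives $N\le L\norm A+C(e^{-\gamma d}+\gamma^{-1})N$. Taking $\gamma$ large, we find a $t$ with $|A(t)|\ge c\rho$.

The $\alpha$-th forward difference of $D_\delta$ at $t$ with step $\ell$ equals $\ell^\alpha$ times a weighted average of $A$ over $[t,t+\alpha\ell]$. This average differs from $A(t)$ by at most $C\ell\norm{\delta'}\le Cc_0\rho$. Choose $c_0$ so small that the average has absolute value at least $c\rho/2$, and that $c_0(2L)^{1/\beta}\le1$. The $\alpha$-th difference is a signed sum of $2^{\alpha-1}$ first differences, so one of these has the required size.

Now suppose that $\rho\ge\rho_0$. By the Arzel\`a--Ascoli theorem, applied to the $G_j$ and $b_j$, the functions $H$ satisfying Assumption \ref{A:quant} form a compact set in the supremum norm. The functions $\delta$ under consideration form a compact set in $C^1[0,1]$, and $\norm{D_\delta}$ is continuous in $(H,\delta)$. Each such $H$ satisfies Assumptions \ref{A:band} and \ref{A:edge}, with $r_0=d$, $G(x,r)=G_1(x,b_1(x)+r)$ and $\kappa(\mathrm dr)=r^{\alpha-1}\dd r/(\alpha-1)!$. Lemma \ref{L:core} therefore gives $\norm{D_\delta}\ge c$ uniformly. A bounded number of steps of length $\ell$ crosses the support of $D_\delta$, so some increment is at least $c$ in absolute value. This suffices because $\rho\ell^\alpha\le2L$.
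\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rate}(i)]
All bounds below are uniform over $\mathcal P$. Condition on $W_1,\dots,W_n$. With probability tending to one, each arm has at least $n/(2L)$ observations. Let $\hat D_\delta(t)$ be the empirical difference between the arms in the frequency of $\{U+\delta(X)>t\}$. Its mean is $D_\delta(t)$, by Lemma \ref{L:D} and continuity in $t$.

We need two bounds. First, with probability tending to one,
\begin{equation}\label{E:Q}
Q_n(g)\le C(\log n/n)^{1/2}.
\end{equation}
Indeed, bracket each interval $I$ between intervals whose endpoints are quantiles of $U$ of order $i/n$. Bernstein's inequality and a union bound over these $O(n^2)$ intervals bound the deviation in each arm by $C\{(\P(U\in I)\log n/n)^{1/2}+\log n/n\}$. Now use $\P(U\in I)\le L|I|$ and $|I|\ge n^{-1/2}$.

Second, let $Z_n(\rho)$ be the supremum of $|\hat D_\delta(t)-D_\delta(t)-\hat D_0(t)|$ over $|t|\le4L$ and over those $\delta=\delta_1-\delta_1(0)$, $\delta_1\in\G-\G$, with $\norm\delta\le\rho$. We claim that
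\begin{equation}\label{E:Z}
\E Z_n(\rho)\le Cn^{-1/2}\rho^{1/(2\beta)}\qquad\text{for }r_n\le\rho\le4L.
\end{equation}
The functions $\one\{U+\delta(X)>t\}-\one\{U>t\}$ are bounded by $1$ and have second moment less than $\sigma^2=2L\rho$. A cover of the pairs $(\delta,t)$ at uniform distance $cs^2$ gives brackets of $L^2$ size $s$. By \cite[Theorem 2.7.1]{VW}, the bracketing entropy is thus at most $Cs^{-2/\beta}$. The entropy integral up to $\sigma$ is at most $\mathcal J=C\rho^{1/2-1/(2\beta)}$. For such a class, \cite[Lemma 3.4.2]{VW} bounds the expected supremum by $Cn^{-1/2}\mathcal J\{1+\mathcal J/(\sigma^2\sqrt n)\}$. The factor in braces is bounded because $\rho\ge n^{-\beta/(\beta+1)}$. Finally $\mathcal J\le C\rho^{1/(2\beta)}$ because $\beta\ge2$. This proves \eqref{E:Z}.

Let $\delta=g-\tilde g-(g-\tilde g)(0)$ and $\rho=\norm\delta$. Suppose that $\rho\ge Mr_n$ for a constant $M\ge1$. The length $\ell$ in Proposition \ref{P:stab} exceeds $n^{-1/2}$ for large $n$. The criterion $Q_n$ is unchanged by adding constants, and $Q_n(\tilde g)\le Q_n(g)+1/n$. Hence
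\[
c_1\rho\ell^\alpha\le\ell^{1/2}\big(2Q_n(g)+1/n\big)+2Z_n(\rho).
\]
On the event \eqref{E:Q}, the first term on the right is at most half the left side if $M$ is large. Then $Z_n(\rho)\ge c\rho^{1+\alpha/\beta}$.

Put $\rho_j=2^jMr_n$. By \eqref{E:Z} and Markov's inequality, the probability that this happens with $\rho\in[\rho_j,2\rho_j)$ is at most
\[
Cn^{-1/2}\rho_j^{-(2\beta+2\alpha-1)/(2\beta)}\le C2^{-j}(\log n)^{-1/2}.
\]
Summing over $j\ge0$ shows that $\P(\rho\ge Mr_n)\to0$. Finally $\norm{\hat g-g}\le2\rho+|n^{-1}\sum_iU_i|$, and the last term is of order $n^{-1/2}=o(r_n)$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rate}(ii)]
We construct many distributions in $\mathcal P$ that are close to one base distribution but have well separated structural functions.

\emph{The base distribution $\P_0$.} Put $\Delta=1/(4\alpha+4)$. Take independently a fair coin $W$, a uniform variable $U$ on $[-2,2]$, and a sum $\xi$ of $\alpha$ independent uniform variables on $[0,\Delta]$. With probability $1/2$ let $X$ be $U-\xi-\Delta(1-W)$ censored at $0$ and $1$. Otherwise let $X$ be an independent uniform variable on $[0,1]$. Let $g=0$. Then $H(x,u)=k(u-x)$, where
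\[
k(z)=\frac1{\alpha!}\sum_{j=0}^{\alpha+1}a_j(z-j\Delta)_+^\alpha,\qquad a_j=\frac{(-1)^j}{8\Delta^\alpha}\binom{\alpha+1}{j}.
\]
This is a B-spline supported on $[0,1/4]$. On $[1/4-\Delta,1/4]$ it is a positive multiple of $(1/4-z)^\alpha$. On $(0,1)\times[-2,2]$, the density of $(X,Y)$ in each arm is at least $1/8$, and the density in arm $1$ minus that in arm $0$ is $k'(y-x)$.

\emph{The alternatives.} Fix a smooth nonzero $\psi$ supported in $(-1,1)$, a small $\theta>0$, and $\ell=r_n^{1/\beta}$. For $y_0\in[0.4,0.6]$ put
\[
\zeta(y)=\theta\ell^\beta\psi^{(\alpha-1)}\big((y-y_0)/\ell\big).
\]
Let $\phi$ be the inverse of $y\mapsto y-\zeta(y)$, and let $\delta(x)=\phi(x)-x=\zeta(\phi(x))$. This function is supported in $[y_0-\ell,y_0+\ell]$ and has norm $c\theta\ell^\beta$. By rescaling, its $j$-th derivative is $O(\theta\ell^{\beta-j})$. Define
\[
e(u)=\int\zeta'(y)k'(u-y)\dd y=\theta\ell^{\beta+\alpha-1}\sum_{j=0}^{\alpha+1}a_j\,\psi\Big(\frac{u-y_0-j\Delta}{\ell}\Big).
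\]
Then $\int e=0$, and $e=D_\delta'$ by the substitution $y=\phi(x)$. So under $\P_0$, the density of $Y+\delta(X)$ in arm $1$ minus that in arm $0$ is $-e$.

Let $\chi$ be a smooth probability density supported in $[1/12,1/6]$, with distribution function $F_\chi$. In the coordinates $(x,u)=(x,y+\delta(x))$, add $e(u)\chi(u-x)$ to the density in arm $1$. For large $n$ the added term is small and supported inside $(0,1)\times(0,1)$, so this defines a distribution $\P_\delta$. Under $\P_\delta$, the variable $U'=Y+\delta(X)$ is independent of $W$. The structural function is $-\delta+\E U'$, where $\E U'=O(\ell^{\beta+1})$. It lies in $\G$ if $\theta$ is small.

\emph{Membership in $\mathcal P$.} Centering $U'$ only translates its complier density. Before centering, that density is the sum of three terms: $\int_x^1k'(u-\phi(z))\dd z$, the contribution $k(u-1)$ of the atom at $1$, and the added term. Thus it equals
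\[
H_\delta(x,u)=\int_{\phi(x)}^\infty(1-\zeta'(y))\,k'(u-y)\dd y+e(u)F_\chi(u-x).
\]
Differentiating,
\[
\partial_u^\alpha H_\delta=\sum_{j=0}^{\alpha+1}a_j\big(1-\zeta'(u-j\Delta)\big)\one\{u>\phi(x)+j\Delta\}+\partial_u^\alpha\big[e(u)F_\chi(u-x)\big].
\]
The last term vanishes for $u<x+1/12$, so it can be merged with the summand $j=0$. That term, $\zeta'$ and $\phi'$ all have Lipschitz constants $O(\theta\ell^{\beta-2})$. This gives parts (i) and (ii) of Assumption \ref{A:quant}.

For part (iii), note that $H_\delta=0$ for $u<\phi(x)$, while for $u>x+1/6$,
\[
H_\delta(x,u)=-\int_{-\infty}^{\phi(x)}(1-\zeta'(y))\,k'(u-y)\dd y.
\]
This is zero for $u>\phi(x)+1/4$, and at least $k(u-\phi(x))/2$ within $\min\{\Delta,1/24\}$ of that edge. The remaining requirements are immediate. So $\P_0$ and all the $\P_\delta$ lie in $\mathcal P$ when $L$ and $n$ are large.

\emph{Conclusion.} Bounding Kullback--Leibler divergence by $\chi^2$ divergence gives
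\[
n\,\mathrm{KL}(\P_\delta,\P_0)\le Cn\int e^2\le Cn\theta^2\ell^{2\beta+2\alpha-1}=C\theta^2\log n.
\]
Choose $N\ge c/\ell$ centers $y_0$ that are $2\ell$ apart. The resulting structural functions are at distance at least $c\theta r_n$ from each other and from zero. For small $\theta$ the last display is at most $(\log N)/10$. By Fano's method \cite[Theorem 2.5]{Tsy}, these two facts imply that the maximal probability of an error of at least half that distance is bounded away from zero for every estimator.
\end{proof}

\subsection{Proof of Theorem \ref{T:gauss}}

After an affine change of $X$ and a rescaling of $U$, we may write $U=V+\ve$, with $V$ standard normal and $\ve$ an independent normal variable. In arm $0$ we then have $X=V$, and in arm $1$,
\[
X=X_1\equiv\mu+aV+\sigma Z,\qquad a=s_1/s_0,
\]
where $Z$ is an independent standard normal variable. Here $\sigma>0$ because $|\rho_1|<|\rho_0|$. We may assume that $\theta\le1$. The characteristic function of $\ve$ has no zeros, so $\delta$ is undetectable exactly when $V+\delta(V)$ has the same law as
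\[
R_\delta\equiv V+\delta(X_1).
\]

Given $X_1$, the variable $V$ is normal with a fixed positive variance. So for every measurable $\delta$, $R_\delta$ has a positive real analytic density, bounded by a constant that does not depend on $\delta$. Let $q_\delta(x)$ be its quantile of order $\Phi(x)$, where $\Phi$ is the standard normal distribution function. Put $\mathcal T\delta(x)=q_\delta(x)-x$. We use four facts.
\begin{enumerate}
\item[(a)] $\mathcal T0=0$, and $\mathcal T(\delta+s)=\mathcal T\delta+s$ for constants $s$. If $\delta\le\tilde\delta$, then $\mathcal T\delta\le\mathcal T\tilde\delta$, with strict inequality everywhere unless $\delta=\tilde\delta$ a.e.
\item[(b)] If $\delta_n\to\delta$ pointwise, then $\mathcal T\delta_n\to\mathcal T\delta$ pointwise.
\item[(c)] Every fixed point of $\mathcal T$ is real analytic and undetectable.
\item[(d)] If $\delta\in C^1$ is undetectable, then $\phi(x)=x+\delta(x)$ is strictly monotone. If $\phi$ is increasing, then $\delta=\mathcal T\delta$.
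\end{enumerate}
The first three follow from the definition. For (d), $\phi'(x_0)=0$ would give $\P(|\phi(V)-\phi(x_0)|<t)/t\to\infty$ as $t\to0$, whereas $R_\delta$ has a bounded density.

\begin{proof}[Proof of (i)]
Here $|a|<1$. The growth condition and (d) give $\delta=\mathcal T\delta$. We show that $\delta$ attains its supremum by comparing it with $f_\gamma(x)=\gamma|x|$ for small $\gamma>0$.

Write $R_{f_\gamma}=F(V,Z)$. The conditional density of $V$ given $X_1$ is bounded, so $\P(F\le C_1\gamma)\ge\Phi(C_1\gamma)-C\gamma\ge1/2$ for a suitable constant $C_1$. Put $a'=(1+|a|)/2$. For small $\gamma$, $F$ is Lipschitz with constant
\[
\big((1+\gamma|a|)^2+\gamma^2\sigma^2\big)^{1/2}\le1+\gamma a'.
\]
By the Gaussian isoperimetric inequality \cite{Bor}, the $x$-neighborhood of a set of probability at least $1/2$ has probability at least $\Phi(x)$. Hence $q_{f_\gamma}(x)\le C_1\gamma+(1+\gamma a')x$ for $x\ge0$.

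For $x<0$ we have $F(v+x,z)\le F(v,z)+(1-\gamma|a|)x$. By the Neyman--Pearson lemma, translating a set of probability at least $1/2$ by $(x,0)$ leaves it with probability at least $\Phi(x)$. Hence $q_{f_\gamma}(x)\le C_1\gamma+(1-\gamma|a|)x$. The two bounds give
\[
\mathcal Tf_\gamma(x)\le\gamma(C_1+a'|x|)<f_\gamma(x)\qquad\text{for }|x|>K\equiv C_1/(1-a').
\]

The function $\delta-f_\gamma$ attains its maximum $m_\gamma$ at some point $x_\gamma$. By (a),
\[
f_\gamma(x_\gamma)+m_\gamma=\mathcal T\delta(x_\gamma)\le\mathcal Tf_\gamma(x_\gamma)+m_\gamma,
\]
so $|x_\gamma|\le K$. Therefore $\delta(x)\le m+\gamma|x|$, where $m=\max_{[-K,K]}\delta$. Letting $\gamma\to0$ gives $\delta\le m$. If $\delta$ were not constant, (a) would give $\delta=\mathcal T\delta<m$ everywhere, contrary to the definition of $m$.
\end{proof}

\begin{proof}[Proof of (ii)]
Here $|a|>1$. We use the classical method of sub- and supersolutions. First let $h$ be locally Lipschitz with $|h|\le1$ and $|h'(y)|\le C_1/(1+|y|)$. We claim that
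\begin{equation}\label{E:tail}
|\mathcal Th(x)-h(ax)|\le C|x|^{-1/2}\qquad\text{for }|x|\ge x_1,
\end{equation}
where $C$ and $x_1$ depend on $h$ only through $C_1$.

By reflection it suffices to treat large positive $x$. Let $E=\{|Z|\le4\sqrt x\}$, so that $\P(E^c)\le2e^{-8x}$. On $E\cap\{|V-x|\le3\}$ we have $|h(X_1)-h(ax)|\le C_2x^{-1/2}$. With $d=(C_2+1)x^{-1/2}$, it follows that
\begin{align*}
\{R_h>x+h(ax)+d\}&\subset\{V>x+x^{-1/2}\}\cup\big(\{V>x-2\}\cap E^c\big),\\
\{R_h>x+h(ax)-d\}&\supset\{V>x-x^{-1/2}\}\cap E.
\end{align*}
After division by $1-\Phi(x)$, the probabilities of the right sides tend to $0$ and $\infty$ respectively. This proves \eqref{E:tail}.

For $s\in(0,1]$ and $K\ge1$ define
\[
p_s(x)=s\theta\cos\Big(\frac{2\pi\log\max\{|x|,1\}}{\log|a|}\Big),\qquad\omega(x)=2\theta\min\{1,(K/|x|)^{1/4}\}.
\]
Then $p_s(ax)=p_s(x)$ for $|x|\ge1$. Put $h^+=\min\{\theta,p_s+\omega\}$ and $h^-=\max\{-\theta,p_s-\omega\}$. Both satisfy \eqref{E:tail} uniformly in $K$. For large $K$ and $|x|\ge K$,
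\[
\mathcal Th^+(x)\le p_s(x)+|a|^{-1/4}\omega(x)+C|x|^{-1/2}\le p_s(x)+\omega(x).
\]
Also $\mathcal Th^+\le\theta$ everywhere, and $h^+=\theta$ on $[-K,K]$. Hence $\mathcal Th^+\le h^+$. In the same way $\mathcal Th^-\ge h^-$.

Since $h^-\le h^+$, the iterates $\mathcal T^nh^+$ decrease to a function $\delta_s$ between $h^-$ and $h^+$. It is a fixed point by (b), so it is analytic and undetectable by (c). Finally $\delta_s-p_s\to0$ at infinity, so $\delta_s-\delta_{s'}$ is not constant when $s\ne s'$.
\end{proof}

\begin{proof}[Proof of (iii)]
Now $X_1$ is standard normal, $|a|<1$ and $\E[V|X_1]=aX_1$. Let $\delta\in C^1$ be square integrable and undetectable. Equating the second moments of $\phi(V)$ and $R_\delta$ gives $\E[V\delta(V)]=a\E[V\delta(V)]$. Hence $\E[V\delta(V)]=0$, and
\[
\E[V\phi(V)]=1=\E[VR_\delta].
\]
By (d), $\phi$ is therefore strictly increasing. The variable $V'=\phi^{-1}(R_\delta)$ is standard normal, and $\E[\phi(V')(V-V')]=0$. Let $\Psi$ be an antiderivative of $\phi$. It is strictly convex, and $\Psi(V)$ is integrable. The nonnegative variable $\Psi(V)-\Psi(V')-\phi(V')(V-V')$ has mean zero, so $V=V'$. Thus $\delta(X_1)=\delta(V)$ almost surely. Since $(V,X_1)$ has a positive density, $\delta$ is constant.

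For the second claim, let $\mathcal K$ be the set of continuous $\delta$ with $\norm\delta\le\theta$ and $\E\delta(V)=0$. It is convex, and closed under locally uniform convergence. For $\delta\in\mathcal K$, Markov's inequality gives $\P(\delta(X_1)\le\theta/2,\ |X_1|\le2)\ge1/4$. Hence, for $x\in[0,1]$,
\[
\P(R_\delta\le x+\theta)-\Phi(x)=\P\big(x<V\le x+\theta-\delta(X_1)\big)\ge c.
\]
A symmetric bound holds at $x-\theta$. The density of $R_\delta$ is uniformly bounded, so there is $d\in(0,1)$ with $|\mathcal T\delta|\le\theta-d$ on $[0,1]$ for all $\delta\in\mathcal K$.

Let $S$ be the identity outside $[0,d]$. On $[0,d]$, let $\Phi\circ S\circ\Phi^{-1}$ be the continuous map of $[\Phi(0),\Phi(d)]$ onto itself with three linear pieces of slopes $3,-3,3$. Then $S$ is Lipschitz and preserves the standard normal law. Define
\[
\mathcal T_S\delta(x)=q_\delta(S(x))-x=\mathcal T\delta(S(x))+S(x)-x.
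\]
For $\delta\in\mathcal K$ this function is bounded by $\theta$, and its mean is $\E R_\delta=0$. So $\mathcal T_S$ maps $\mathcal K$ into itself.

The densities of the $R_\delta$ are bounded below on compact sets, uniformly over $\mathcal K$. The image of $\mathcal T_S$ is therefore locally equicontinuous, and hence relatively compact. Together with (b), this also shows that $\mathcal T_S$ is continuous. The Schauder--Tychonoff theorem gives a fixed point $\delta$. It satisfies $x+\delta(x)=q_\delta(S(x))$, so it is locally Lipschitz and undetectable. It is not constant, because $q_\delta\circ S$ is not monotone.
\end{proof}

\end{document}
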